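# Chaotic step lengths in a feasible directions algorithm for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** With a quadratic perturbation of Newton's direction, the feasible directions algorithm FDA-NCP converges quadratically provided that it eventually takes unit steps. We determine what it does when the unit step is refused. We consider a regular solution of a problem with Lipschitz second derivatives, and a rational backtracking factor $\nu$. For almost every nearby starting point from which the unit step is never accepted, there are only two possibilities. Either the step settles at $\nu$ and the error decreases by the factor $1-\nu$, or the iterates follow one curved constraint and the steps are distributed like the digits of an explicit expanding map of an interval. In the second case the steps never become periodic, and the R-factor of convergence is exactly $e^{-h}$, where $h>0$ is their entropy. We give explicit conditions under which each case occurs on an open set of starting points. Strongly monotone problems in two variables exhibit the chaotic case, with factors arbitrarily close to one.

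**Keywords** Feasible direction algorithm · Nonlinear complementarity problems · Maratos effect · Rate of convergence · Entropy

## 1 Introduction

Given a smooth map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem asks for $x$ such that

$$x\ge0,\qquad F(x)\ge0,\qquad H(x):=x\bullet F(x)=0,\tag{1}$$

where $\bullet$ is the componentwise product. We write $\Omega^0=\{x: x>0,\ F(x)>0\}$ and $\phi(x)=x^TF(x)$.

Models of contact and seepage have this form. Herskovits and Mazorche (2009) solved them with an algorithm, FDA-NCP, whose iterates remain in $\Omega^0$. It perturbs Newton's direction for $H=0$ by a multiple of $\phi^\beta$ and tries the steps $1,\nu,\nu^2,\dots$ in turn. They proved superlinear convergence for $1<\beta<2$. For $\beta=2$ they proved quadratic convergence under the hypothesis that the unit step is eventually accepted, and they likened its failure to the effect of Maratos (1978).

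Their experiments show that this failure takes very different forms. On two linear problems the line search makes about one reduction per iteration. On a nonlinear problem with eight variables it makes about fourteen, and the run needs 371 iterations, against 21 for $\beta=1.1$. We therefore ask: when the unit step is refused, which steps are taken, and what is the rate of convergence?

The local theory of interior methods is mainly concerned with obtaining unit or nearly unit steps. See Zhang et al. (1992), Gould et al. (2001) and, for feasible methods with a search along an arc, Panier et al. (1988).

Chaos has been found in affine scaling methods for linear programming. Castillo and Barnes (2000) exhibited it in the dual estimates of a particular problem. Bruin et al. (2014) analysed a model obtained by discarding second order terms, and compared it experimentally with the algorithm. The idea of rescaling the iterates of a search method and relating its rate to ergodic quantities is developed by Pronzato et al. (2000).

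In the present case the chaos comes from the backtracking rule, and it determines the rate. Near a curved constraint, the line search computes a greedy expansion of the rescaled distance to that constraint, of the kind introduced by Rényi (1957). We prove the resulting statements for the algorithm itself, in any dimension. Near a regular solution, with $\beta=2$, rational $\nu$ and Lipschitz second derivatives, almost every run without unit steps satisfies either $t_k=\nu$ for large $k$, or

$$\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=e^{-h},$$

where $h>0$ is the entropy of the steps $t_k$. For given $\nu$, the distribution of the steps depends on a single number, the ratio of the perturbation to the curvature of the constraint. We know of no earlier result of this kind for a backtracking Newton method.

Section 2 recalls the algorithm and some ergodic theory. Section 3 derives a scalar model of the line search, which is studied in Section 4. The main theorem is proved in Section 5, and Section 6 shows when each case occurs. Examples and conclusions follow.

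## 2 Preliminary concepts

Let $E=(1,\dots,1)^T$, $\eta,\nu\in(0,1)$, $\rho_0>0$ and $r=\rho_0/n$. For $\beta=2$, the direction at $x^k\in\Omega^0$ solves

$$\nabla H(x^k)\,d^k=-H(x^k)+r\,\phi(x^k)^2E.\tag{2}$$

Then $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the first $t$ among $1,\nu,\nu^2,\dots$ such that

$$x^k+td^k\in\Omega^0,\qquad \phi(x^k+td^k)<\phi(x^k)+t\eta\nabla\phi(x^k)^Td^k.\tag{3}$$

Let $\mathcal T$ be a finite set of positive powers of $\nu$, and let $\sigma$ be the shift on sequences $\mathbf t=(t_0,t_1,\dots)$ in $\mathcal T$. We put $P_k=\prod_{l<k}(1-t_l)$, with $P_0=1$.

**Definition 1** A **limit law** of $\mathbf t$ is a weak accumulation point of the probabilities $\frac1k\sum_{l<k}\delta_{\sigma^l\mathbf t}$.

Limit laws exist and are shift invariant. If $\mu$ is the only one, every finite word occurs in $\mathbf t$ with the frequency given by $\mu$.

**Definition 2** Let $\mu$ be a shift invariant probability, and let $h_L$ be the Shannon entropy of $(t_0,\dots,t_{L-1})$ under $\mu$. The **entropy** and the **mean contraction** of $\mu$ are

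$$h(\mu)=\lim_{L\to\infty}\frac{h_L}{L},\qquad \chi(\mu)=-\int\log(1-t_0)\,d\mu>0.$$

We abbreviate "absolutely continuous invariant probability" to *acip*.

**Proposition 1** *Let $f$ map a compact interval into itself and be affine, with slope greater than one, on each interval of a finite partition.*

a) *$f$ has an acip. Every acip is a convex combination of finitely many ergodic acips, and each of these is equivalent to Lebesgue measure on a finite union of intervals.*

b) *The entropy of an ergodic invariant probability $\mu$ is at most $\int\log f'\,d\mu$, with equality if and only if $\mu$ is an acip.*

Part a) is due to Lasota and Yorke (1973) and Li and Yorke (1978). For b), see Hofbauer (1991), Ledrappier (1981) and Dobbs (2014, Theorems 5 and 7 of the arXiv version).

## 3 Basic ideas of the analysis

We make two assumptions throughout.

**Assumption 1** The point $x^*$ solves (1), $F$ has Lipschitz second derivatives near $x^*$, and the solution is *regular*, that is, $\nabla H(x^*)$ is nonsingular.

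**Assumption 2** We have $\beta=2$, and $\nu$ is rational.

Regularity implies that exactly one of $x_i^*$ and $F_i(x^*)$ vanishes for each $i$. Hence $v=H(x)$ is a local coordinate in which $\Omega^0$ becomes $\{v>0\}$. We use the $\ell_1$ norm, so that $\|v\|=\phi$ on $\Omega^0$. The vector $w=v/\phi$ lies in the simplex $\Sigma=\{w\ge0: E^Tw=1\}$.

The second order part of $H$ is the quadratic map $Q$ given by

$$Q_i(v)=\xi_i\,\nabla F_i(x^*)^T\xi+\tfrac12x_i^*\,\xi^T\nabla^2F_i(x^*)\,\xi,\qquad \xi=\nabla H(x^*)^{-1}v.\tag{4}$$

Since $v_i=F_i(x^*)\xi_i+x_i^*\nabla F_i(x^*)^T\xi$, the first term vanishes when $v_i=0$. On that face of $\Sigma$, $Q_i$ measures the curvature of the constraint $F_i\ge0$.

Let $\Psi_t(v)=H(x+td)$, with $d$ given by (2). This is defined for all small $v$, feasible or not. Taylor's formula with integral remainder gives

$$\Psi_t(v)=(1-t)v+t\,r(E^Tv)^2E+t^2Q(v)+t^2R_t(v).\tag{5}$$

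Here $R_t(0)=0$, and $R_t$ has Lipschitz constant $O(\delta^2)$ on the ball $\|v\|\le\delta$, uniformly for $0<t\le1$.

**Lemma 1** *There are $\delta>0$ and $\mathcal T=\{\nu,\dots,\nu^N\}$ with the following property. If $v>0$ and $\phi<\delta$, then $t\in(0,1]$ satisfies (3) if and only if $\Psi_t(v)>0$, and the accepted step belongs to $\{1\}\cup\mathcal T$.*

*Proof* By (5), $\phi(x+td)=(1-t)\phi+t\,O(\phi^2)$, while $\nabla\phi^Td=-\phi+O(\phi^2)$. As $\eta<1$, the decrease condition holds for every $t\in(0,1]$ when $\phi$ is small. Moreover $\Psi_t(v)\ge t\phi^2(r-Ct)E$ for a constant $C$, so every $t<r/C$ is feasible. □

We call $U$ the neighbourhood of $x^*$ that corresponds to $\|v\|<\delta$. Iterates that start in $U\cap\Omega^0$ remain there.

Suppose now that one product is very small, say $v_i=u\phi^2$, and that $q=-Q_i(w)$ exceeds $r$. To leading order, $\Psi_t(v)_i/\phi^2$ equals $(1-t)u+tr-t^2q$. This is negative for $t=1$. Define

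$$\theta=\frac r{q-r},\qquad \omega(t)=\frac t{1-t},\qquad g_t(y)=y+\omega(t)\bigl(y-\omega(t)\bigr).$$

For $t<1$, the substitution $u=(q-r)(y-\theta)$ gives the identity

$$(1-t)u+tr-t^2q=(q-r)(1-t)^2\bigl(g_t(y)-\theta\bigr).\tag{6}$$

Since a step $t$ multiplies $\phi$ by about $1-t$, it replaces $y$ by about $g_t(y)$. The line search thus selects the longest step that keeps $y$ above $\theta$.

The slope of $g_t$ is $1/(1-t)$, the reciprocal of the factor by which the error decreases. This is the reason why the rate is an entropy.

## 4 Study of the model line search

For $t=\nu^j$ we write $g_j$, $\omega_j$ and $b_j=1-\nu^j$. Fix $\theta>0$. For $y>\theta$, let $G(y)=g_j(y)$, where $j\ge1$ is the least index with $g_j(y)>\theta$. We call $\nu^j$ the step selected at $y$. We have

$$g_j(y)=\theta+\frac{y-c_j}{b_j},\qquad c_j=\theta+\nu^j(\omega_j-\theta).$$

Let $J$ be the least index with $\omega_J<\theta$. Then $c_1>\dots>c_{J-1}\ge\theta$, and $c_j<\theta$ for $j\ge J$. So $G=g_j$ on $(c_j,c_{j-1}]\cap(\theta,\infty)$, with $c_0=\infty$.

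For $1\le j<J$, the largest value of the branch $j+1$ is

$$M_{j+1}=g_{j+1}(c_j)=\theta+\frac{c_j-c_{j+1}}{b_{j+1}}.$$

The function $c(t)=t(\omega(t)-\theta)$ is convex, and it is increasing where $\omega(t)\ge\theta$. Hence $c(t)-c(\nu t)$ is positive and increasing there, and $M_2>\dots>M_J>\theta$. Direct substitution shows that, for $j<J$,

$$M_{j+1}\le\omega_j\iff\theta\le\theta_j:=\omega_j\bigl[1-\nu(\omega_j-\omega_{j+1})\bigr],\tag{7}$$

and likewise with strict inequalities. We put $\theta^*=\max_{j\ge1}\theta_j>0$. For $\nu=0.8$ this is $\theta_3\approx0.751$.

Points beyond $\omega_1$ tend to infinity, so all invariant probabilities are carried by $(\theta,\omega_1]$. Proposition 1 applies to them after $G$ is redefined beyond $\omega_1$.

**Lemma 2** *The map $G$ has at most one acip, and it has one if $\theta\le\theta^*$. For $\nu\le0.8$, it has none if $\theta>\theta^*$.*

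*Proof* Let $S$ be the support of an ergodic acip. It is a finite union of intervals, and $G$ maps each subinterval of $S$ on which it is affine into $S$. As $G$ expands, a longest component of $S$ has some $c_j$ in its interior. Therefore $S$ contains a right neighbourhood of $\theta$. Distinct ergodic probabilities are mutually singular, so Proposition 1 a) gives uniqueness.

Let $\theta\le\theta_j$. Then $j<J$, and we may take $m$ with $M_{j+1}\le m\le\omega_j$. On $(\theta,m]$, a branch $l\le j$ satisfies $g_l(y)\le y$, and a branch $l>j$ takes values at most $M_l\le m$. So $(\theta,m]$ is invariant and carries an acip.

Finally, let $\theta>\theta^*$, and suppose that $S$ exists. Then $J\ge2$, and $M_{j+1}>\omega_j$ for all $j<J$. For $2\le j<J$ this gives $g_j(c_{j-1})>\omega_{j-1}>c_{j-1}$, hence $c_{j-1}>\omega_j$. Thus

$$\theta\le c_{J-1}\le\omega_{J-1}<c_{J-2}<\dots<c_1<\omega_1.$$

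If $S$ contained a right neighbourhood of $\omega_j$ with $2\le j<J$, it would contain $[\omega_j,M_j]$, and so a right neighbourhood of $\omega_{j-1}$. By induction it would extend beyond $\omega_1$. Each component therefore lies in one of the intervals $K_j=[\max\{\theta,\omega_{j+1}\},\omega_j]$, $j<J$.

Let $\ell_j$ be the greatest length of a component in $K_1\cup\dots\cup K_j$, or zero if there is none. Put $\ell_0=0$ and $\ell=\ell_{J-1}>0$. Suppose that $\ell_j>\ell_{j-1}$, and take a component in $K_j$ of length $\ell_j$. It cannot lie entirely to the left of $c_j$, since its image would be longer and further to the right. Its part to the right of $c_j$ has length at most $b_j\ell$. Its part to the left, if any, has an image ending at $M_{j+1}>\omega_j$, and so has length at most $b_{j+1}\ell_{j-1}$. Hence

$$\ell_j\le\max\{\ell_{j-1},\ b_{j+1}\ell_{j-1}+b_j\ell\}.$$

If $J\ge3$, the inequality $\theta_{J-2}<\omega_{J-1}$ is equivalent to $\nu^{J-2}+\nu^{J-1}>1$. For $\nu\le0.8$ this leaves three cases.

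- If $J=2$, then $\ell\le b_1\ell$.
- If $J=3$, then $\nu>0.61$, and the recursion gives $\ell\le0.93\,\ell$.
- If $J=4$, then $\nu>0.75$, and the recursion gives $\ell\le0.98\,\ell$.

Each is a contradiction. □

When the acip exists, we denote by $\mu_\theta$ the law of the steps selected along the orbit of a point drawn from it. A bounded orbit is determined by its steps, so Proposition 1 b) gives

$$h(\theta):=h(\mu_\theta)=\chi(\mu_\theta)>0.$$

To compare the algorithm with the model, we recover $y$ from the steps. Put

$$Y(\mathbf t)=\sum_{l\ge0}P_l\,t_l\,\omega(t_l).$$

Since $\sum_l P_lt_l=1$, we have $0<Y\le\omega_1$. The function $Y$ is continuous, and $y_k=Y(\sigma^k\mathbf t)$ satisfies $y_{k+1}=g_{t_k}(y_k)$. Let $X_\theta$ be the closed set of sequences in $\mathcal T$ such that, for all $k$,

$$y_k\ge\theta,\qquad\text{and}\qquad g_{t_k/\nu}(y_k)\le\theta\ \text{ whenever }t_k<\nu.\tag{8}$$

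Ties can be resolved in either way in (8). The rationality of $\nu$ is used only to show that this creates no additional entropy.

**Lemma 3** *Every shift invariant probability $\mu$ on $X_\theta$ satisfies $h(\mu)\le\chi(\mu)$. If equality holds, then $G$ has an acip and $\mu=\mu_\theta$.*

*Proof* Both $h$ and $\chi$ are integrals over the ergodic components, so we may assume that $\mu$ is ergodic.

Suppose first that $\mu\{Y=\theta\}=0$. Almost surely all $y_k$ exceed $\theta$, and (8) then says that $t_k$ is the step selected at $y_k$. So $Y$ is an isomorphism between $\mu$ and a $G$-invariant probability, and $\log G'(Y)=-\log(1-t_0)$. Proposition 1 b) and Lemma 2 give the result.

Suppose now that $\mu\{Y=\theta\}>0$. By Poincaré recurrence, almost every sequence in this set is a concatenation of *loops*, that is, words leading from $\theta$ to a first return to $\theta$. We show that there is only one loop.

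Along a loop the numbers $B_k=1+y_k$ are rational, being fixed points of rational affine maps with slope greater than one. They satisfy

$$B_{k+1}=\frac{B_k-\omega(t_k)}{1-t_k}.$$

Let $p$ be a prime dividing the denominator of $\nu$. In the $p$-adic absolute value, $|1-t|_p=|t|_p>1$ and $|\omega(t)|_p=1$ for $t\in\mathcal T$. If the maximum of $|B_k|_p$ over the loop were at least one, every $|B_{k+1}|_p$ would be smaller than that maximum, which is absurd. So all $|B_k|_p<1$, and therefore $|B_{k+1}|_p=1/|t_k|_p$.

Thus $y_{k+1}$ determines $t_k$, and then $y_k$. Going backwards from $\theta$ determines the loop. It follows that $\mu$ is carried by a periodic orbit, and $h(\mu)=0<\chi(\mu)$. □

The entropy can be computed to leading order when the curvature dominates the perturbation.

**Proposition 2** *Let $s=\nu^{J-1}$. As $\theta\to0$,*

$$h(\theta)=\frac{\nu s^2}{(1+\nu)s-\theta}+O(\theta^2).$$

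*In particular, $h(\theta)/\theta$ lies between $4\nu/(1+\nu)^2$ and $1$, up to an error $O(\theta)$.*

*Proof* We have $\nu s\le\theta\le s+O(s^2)$. The number $\Delta=c_{J-2}-\theta$ is $O(s^2)$ and is at least $(1-\nu)s^2/\nu^2$.

For small $s$ we have $\theta\le\theta_{J-2}$, so the acip is carried by $(\theta,M_{J-1}]$. On this interval $y-\theta\le\Delta/(1-s)$. Since $c_{J-3}-\theta\ge\Delta/\nu$, only the steps $s/\nu$, $s$ and $\nu s$ occur. Their effects are as follows.

- A step $s/\nu$ requires $y-\theta>\Delta$, and it leaves $y-\theta=O(s)\Delta$.
- A step $\nu s$ leaves $y-\theta\le s(\omega_{J-1}-\omega_J)/b_J\le(\nu^2+O(s))\Delta$.
- A step $s$ multiplies $y-\theta$ by at most $1/(1-s)$.

For small $s$ the first two bounds are below $\nu\Delta$. Two steps $s/\nu$ are therefore separated by at least $\log\nu/\log(1-s)$ steps, and the step $s/\nu$ has probability $O(s)$. Writing $\langle\cdot\rangle$ for the mean under the acip, we obtain

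$$\langle(t-s)(t-\nu s)\rangle=O(s^3).$$

Invariance gives $\langle\omega(t)(y-\omega(t))\rangle=0$. As $y=\theta+O(s^2)$, this means that $\langle t(t-\theta)\rangle=O(s^3)$. Subtracting the two relations yields $((1+\nu)s-\theta)\langle t\rangle=\nu s^2+O(s^3)$. Finally, $h(\theta)=\langle t\rangle+O(s^2)$. □

## 5 Study of asymptotic convergence

An orbit of an expanding map is sensitive to the terms neglected in Section 3, so we do not try to follow individual orbits of $G$. We show instead that the steps obey (8) in the limit, and that for almost every starting point their entropy is as large as Lemma 3 allows.

**Lemma 4** *After reducing $\delta$, the following holds with a constant $C$ independent of $\mathbf t$. Let $\mathbf t$ be any sequence in $\mathcal T$, let $\|v^0\|<\delta$, and put $v^{k+1}=\Psi_{t_k}(v^k)$ and $z^k=v^k/P_k$. Then $z^k$ has a limit $z^\infty$, and*

$$\|z^k-z^\infty\|\le CP_k\|v^0\|^2.$$

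*Two starting points driven by the same $\mathbf t$ satisfy $\|z^k-\tilde z^k\|\ge\frac12\|v^0-\tilde v^0\|$.*

*Proof* By (5),

$$z^{k+1}-z^k=P_k\,\omega(t_k)\bigl[r(E^Tz^k)^2E+t_kQ(z^k)\bigr]+\frac{t_k\,\omega(t_k)}{P_k}R_{t_k}(P_kz^k).\tag{9}$$

On the ball of radius $2\delta$, the right side is $O(P_k\|z^k\|^2)$ and has Lipschitz constant $O(P_k\delta)$. Also $\sum_{l\ge k}P_l\le\nu^{-N}P_k$. For small $\delta$, induction gives $\|z^k\|\le2\|v^0\|$, and summation gives the first estimate. The second follows from $\prod_k(1-O(P_k\delta))\ge\frac12$. □

Consider a run of the algorithm that starts in $U\cap\Omega^0$ and never takes a unit step. Write $\phi_k=\phi(x^k)$. By Lemma 4, $\psi=E^Tz^\infty$ equals $\phi_0+O(\phi_0^2)$ and is positive. Consequently

$$w^k\to w^\infty=z^\infty/\psi,\qquad w^k-w^0=O(\phi_0),\qquad x^k-x^*=P_k\bigl(\nabla H(x^*)^{-1}z^\infty+o(1)\bigr).\tag{10}$$

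Let $Z$ be the set of indices $i$ with $w_i^\infty=0$, and put $q_i=-Q_i(w^\infty)$.

**Lemma 5** *If $Z$ is empty, then $t_k=\nu$ for large $k$. Otherwise $q_i>r$ for all $i\in Z$, and every limit law of the steps is carried by $X_\theta$, where $\theta=\max_{i\in Z}r/(q_i-r)$.*

*Proof* If $i\notin Z$, then (5) gives $\Psi_t(v^k)_i>0$ for all $t\in\mathcal T$ and all large $k$. This proves the first statement.

Let $i\in Z$. Summing (9) from $k$ to infinity, and using $z_i^\infty=0$, we get

$$z_i^k=\psi^2\sum_{l\ge k}P_l\,\omega(t_l)(t_lq_i-r)+O(P_k^2).$$

Put $y_k=Y(\sigma^k\mathbf t)$. Since $\omega(t)=t+t\,\omega(t)$, the sum equals $P_k[(q_i-r)y_k-r]$. As $\phi_k=P_k(\psi+O(P_k))$, it follows that

$$v_i^k/\phi_k^2=(q_i-r)y_k-r+o(1).$$

The left side is positive and $0<y_k\le\omega_1$. Hence $q_i>r$ and $y_k\ge r/(q_i-r)-o(1)$. This holds for every $i\in Z$, so $y_k\ge\theta-o(1)$.

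If $t_k<\nu$, the step $t=t_k/\nu$ was rejected. For large $k$ this means that $\Psi_t(v^k)_i\le0$ for some $i\in Z$. By (5) and (6),

$$g_t(y_k)\le\frac r{q_i-r}+o(1)\le\theta+o(1).$$

Thus every accumulation point of $\sigma^k\mathbf t$ satisfies (8). □

The next proof combines a volume estimate with a coding inequality of Barron (1985), whose short argument we include.

**Lemma 6** *For almost every starting point in $U\cap\Omega^0$ from which no unit step is taken, every limit law $\mu$ of the steps satisfies $h(\mu)\ge|Z|\,\chi(\mu)$.*

*Proof* Fix a nonempty index set $I$, and consider the starting points $v^0$ with $Z=I$. Null sets are the same in the coordinates $x$ and $v$.

Take those starting points whose first $k$ steps form a given word. By Lemma 4, the map $v^0\mapsto z^k$ has a Lipschitz inverse with constant 2, and it sends them into

$$\{z:\ \|z\|\le2\delta,\ \ |z_i|\le C\delta^2P_k\ \text{ for }i\in I\}.$$

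Their Lebesgue measure is therefore at most $C'P_k^{|I|}$, with $C'$ independent of $k$ and of the word.

Let $\pi$ be a positive probability on $\mathcal T^L$ with rational values. For $0\le a<L$, define a product probability $\pi_{a,k}$ on $\mathcal T^k$ as follows. Use $\pi$ on the complete blocks of length $L$ that start at the positions $a,a+L,\dots$, and the uniform law on the remaining letters, of which there are fewer than $2L$.

The words with $\pi_{a,k}\ge k^2P_k^{|I|}$ correspond to starting points of total measure at most $C'/k^2$. By the Borel–Cantelli lemma, almost every starting point satisfies

$$-\log\pi_{a,k}(t_0,\dots,t_{k-1})\ge-|I|\log P_k-2\log k$$

for all $a$ and all large $k$. Summing over $a$, we obtain

$$-\sum_{l=0}^{k-L}\log\pi(t_l,\dots,t_{l+L-1})\ge-L|I|\log P_k-O(\log k).$$

Divide by $kL$ and pass to a subsequence that defines $\mu$. This gives $-\frac1L\int\log\pi\,d\mu\ge|I|\,\chi(\mu)$.

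There are only countably many pairs $(L,\pi)$, so almost surely this holds for all of them and for all limit laws. The infimum of the left side over $\pi$ is $h_L/L$. Letting $L\to\infty$ completes the proof. □

**Theorem 1** *Let Assumptions 1 and 2 hold. For almost every $x^0\in U\cap\Omega^0$ from which the unit step is never accepted, $x^k$ converges to $x^*$, the vector $H(x^k)/\phi(x^k)$ converges to some $w^\infty\in\Sigma$, and one of the following cases occurs.*

(i) *All components of $w^\infty$ are positive. Then $t_k=\nu$ for large $k$, and*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=1-\nu.$$

(ii) *Exactly one component $w_i^\infty$ vanishes. With $\xi=\nabla H(x^*)^{-1}w^\infty$, we have*

$$q=-\tfrac12x_i^*\,\xi^T\nabla^2F_i(x^*)\,\xi>r,$$

*and the map $G$ with $\theta=r/(q-r)$ has an acip. Every finite word of steps occurs with the frequency given by $\mu_\theta$, and*

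$$\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=e^{-h(\theta)}.$$

*The steps are not eventually periodic, and the quotient of consecutive errors has no limit.*

*Proof* Convergence follows from (10), which also shows that the quotient of consecutive errors is $1-t_k+o(1)$. If $Z$ is empty, Lemma 5 gives (i).

Otherwise, Lemmas 3, 5 and 6 show that every limit law satisfies

$$|Z|\,\chi(\mu)\le h(\mu)\le\chi(\mu).$$

As $\chi(\mu)>0$, we conclude that $|Z|=1$ and $h(\mu)=\chi(\mu)$. By Lemma 3, the only limit law is $\mu_\theta$. The formula for $q$ comes from (4).

It follows that $\frac1k\log P_k\to-\chi(\mu_\theta)=-h(\theta)$, and (10) gives the rate. An eventually periodic sequence has a limit law of zero entropy, whereas $h(\theta)>0$. In particular $t_k$ is not eventually constant, so the quotient does not converge. □

By Lemma 2, for $\nu\le0.8$ case (ii) requires $\theta\le\theta^*$. By Lemma 5 and (4), a linear problem is in case (i) for *every* starting point in $U\cap\Omega^0$ from which no unit step is taken.

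The theorem extends to distant starting points under one further hypothesis. Suppose that the maps $x\mapsto x+\nu^jd(x)$, $j\ge0$, are continuously differentiable with almost everywhere nonsingular Jacobians. Preimages of null sets are then null, so the conclusion holds for almost every run that converges to $x^*$ with finitely many unit steps.

## 6 Study of the starting points

We now show that neither case is vacuous. Put

$$r^*=\max\{-Q_i(w):\ w\in\Sigma,\ 1\le i\le n\}.$$

**Theorem 2** *Let Assumptions 1 and 2 hold.*

(i) *If $r>r^*$, every run that converges to $x^*$ eventually takes unit steps and converges quadratically.*

(ii) *If $r<r^*$, there is an open set of starting points, with $x^*$ in its closure, from which $t_k=\nu$ for all $k$.*

(iii) *Suppose that $\bar w\in\Sigma$ has exactly one zero component $\bar w_i$, that $q=-Q_i(\bar w)>r$, and that $\theta=r/(q-r)<\theta^*$. Then there is an open set of starting points, with $x^*$ in its closure, from which no unit step is taken and $w_i^\infty=0$. Almost all of its points are in case (ii) of Theorem 1.*

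*Proof* By (5),

$$\Psi_1(v)=\phi^2\bigl(rE+Q(w)+O(\phi)\bigr).\tag{11}$$

If $r>r^*$, this vector is positive for small $\phi$, and its norm is $O(\phi^2)$. Since $\phi$ is comparable with $\|x-x^*\|$ on $U\cap\Omega^0$, this proves (i).

For (ii), choose $\bar w>0$ in $\Sigma$ and an index $i$ with $Q_i(\bar w)<-r$. Start with $\phi_0<\varepsilon$ and $\|w^0-\bar w\|<\varepsilon$. As long as no unit step has been taken, Lemma 4 gives $w^k-\bar w=O(\varepsilon)$. For small $\varepsilon$, (11) then rejects the unit step, while $\Psi_\nu(v^k)=(1-\nu)v^k+O(\phi_k^2)$ is positive. The claim follows by induction.

For (iii), choose $j$ with $\theta<\theta_j$. By (7) there is $m$ with $M_{j+1}<m<\omega_j$. Define $\hat y_k$ by

$$v_i^k/\phi_k^2=(q-r)(\hat y_k-\theta).$$

Consider the starting points in $\Omega^0$ with $\phi_0<\varepsilon$, $\|w^0-\bar w\|<\varepsilon$ and $\hat y_0<m$. They form an open set with $x^*$ in its closure.

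Suppose that no unit step was taken before iteration $k$, and that $\hat y_k<m$. Again $w^k-\bar w=O(\varepsilon)$, so (11) rejects the unit step. For $t\in\mathcal T$, all components of $\Psi_t(v^k)$ other than the $i$-th are positive. By (5) and (6), such a step is rejected only if $g_t(\hat y_k)\le\theta+O(\varepsilon)$, and

$$\hat y_{k+1}=g_{t_k}(\hat y_k)+O(\varepsilon).$$

Let $t_k=\nu^l$. If $l\le j$, then $g_l(\hat y_k)\le g_l(m)\le g_j(m)<m$.

If $l>j$, the rejection of $\nu^{l-1}$ gives $\theta<\hat y_k\le c_{l-1}+O(\varepsilon)$. For small $\varepsilon$ this forces $l\le J$, and so $g_l(\hat y_k)\le M_{j+1}+O(\varepsilon)$.

In both cases $\hat y_{k+1}<m$, once $\varepsilon$ is small enough, independently of $k$. By induction no unit step is ever taken, and $v_i^k=O(\phi_k^2)$. Hence $w_i^\infty=0$. □

The threshold $r^*$ need not be known in order to avoid both slow cases. Let $0<\alpha<1$, replace $r\phi_k^2$ in (2) by $\rho_k=\min\{r_k\phi_k^2,\alpha\phi_k/n\}$ with $r_0>0$, and double $r_k$ whenever $t_k<1$. Near $x^*$ we have $H(x^k+d^k)=\rho_kE+O(\phi_k^2)$ uniformly in $r_k$, so the unit step is accepted once $r_k$ is large. Along any run that converges to $x^*$, the parameter $r_k$ is therefore eventually constant and the convergence is quadratic.

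## 7 Examples

### 7.1 A strongly monotone problem in two variables

For $\gamma>0$, let

$$F(x)=\Bigl(x_1-1-\tfrac\gamma2x_2^2,\ \ 1+x_2+\gamma x_2(x_1-1)\Bigr).$$

The feasible set $\{x_2\ge0,\ x_1\ge1+\gamma x_2^2/2\}$ is convex. On it, the symmetric part of $\nabla F$ is $\operatorname{diag}(1,\,1+\gamma(x_1-1))$, so $F$ is strongly monotone. Also $\nabla H$ is nonsingular there, and the level sets of $\phi$ are compact because $\phi\ge F_1+x_2$. The hypotheses of the global convergence theorem of Herskovits and Mazorche (2009) are thus satisfied.

The solution is $x^*=(1,0)$, where $\nabla H$ is the identity and

$$Q(w)=\bigl(w_1^2-\tfrac\gamma2w_2^2,\ \ w_2^2\bigr).$$

At $\bar w=(0,1)$ we have $q=\gamma/2$, so $\theta=\rho_0/(\gamma-\rho_0)$ when $\gamma>\rho_0$. Since $n=2$, this is the value of $\theta$ for every run with $w_1^\infty=0$.

Take $\gamma=1$, $\rho_0=1/4$ and $\nu=0.8$, so that $F(x)=(x_1-1-x_2^2/2,\ 1+x_1x_2)$. Then $\theta=1/3$ and $J=7$, and

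$$M_6\approx0.394,\qquad c_4\approx0.481,\qquad \omega_5\approx0.487.$$

The proof of Theorem 2 (iii) applies with $j=5$ and $m=0.4<c_4$. From every $x^0\in\Omega^0$ close enough to $x^*$ with

$$x_1^0F_1(x^0)<\phi(x^0)^2/40,$$

all steps belong to $\{0.8^5,\,0.8^6,\,0.8^7\}$. For almost every such point the steps have entropy $h(1/3)$, and the R-factor is $e^{-h(1/3)}$, which lies between $0.67$ and $0.80$.

For fixed $\rho_0$ and $\nu$, Proposition 2 shows that $h$ is of order $\rho_0/\gamma$ as $\gamma\to\infty$. The R-factor then tends to one.

### 7.2 The published experiments

We compare the theory with Table 2 of Herskovits and Mazorche (2009), where $\nu=0.8$ and the runs stop at $\phi<10^{-8}$. We have not repeated these runs, and the comparison is only a check of consistency.

Problems 10 and 12 are linear, so only case (i) is possible. It predicts one extra evaluation for each rejected unit step, and the factor $0.2$. The reported totals are 12 and 13 extra evaluations, and $0.2^{12}\approx4\cdot10^{-9}$.

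Problems 9 and 11 have curved constraints. They took 371 and 147 iterations, with about 13.9 and 9.6 reductions per iteration. Steps of that size, maintained throughout the runs, would reduce $\phi$ by factors of about $4\cdot10^{-8}$ and $10^{-8}$. This agrees with the persistent short steps of case (ii).

The three largest dike problems in their Table 9 are linear, but make several reductions per iteration. Our local results do not account for those runs.

## 8 Conclusions

Near a regular solution, and under Assumptions 1 and 2, a permanent Maratos effect in FDA-NCP almost surely takes one of two forms. The first has the factor $1-\nu$, which depends only on the line search. The second is caused by the curvature of a constraint. Its steps are chaotic, and their entropy is exactly the logarithmic rate of convergence.

The chaotic case occurs on open sets of starting points. The sets constructed here lie within a distance $O(\phi^2)$ of the boundary, and the iterates never leave that layer. Doubling the perturbation after each rejected unit step removes both forms without an additional linear system.

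Three questions remain open. We have not classified the runs that accept and reject the unit step infinitely often, which Theorem 2 excludes only for $r>r^*$. We have proved that the threshold $\theta^*$ is sharp only for $\nu\le0.8$. Degenerate solutions are outside the present analysis.
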